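# A Short Convergence Proof for Two-Step Modulus-Based Matrix Splitting Iteration Methods for a Restricted Class of Nonlinear Complementarity Problems with $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Li, Wang and Yin for two-step modulus-based matrix splitting iteration methods. The hypotheses are theirs: an $H_+$ system matrix, two $H$-compatible splittings, a diagonal nonlinearity whose Jacobian lies between $0$ and a constant diagonal matrix $\bar J$, and a diagonal parameter matrix $\Omega\ge D+\bar J$, where $D$ is the diagonal of the system matrix. A scalar slope bound and an estimate in a single row show that each half-step is a contraction. No property of $H$-matrices beyond the definition is needed. The argument also gives the existence and uniqueness of the solution, an explicit linear rate, and the known convergence range of the accelerated overrelaxation variant.

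**AMS subject classifications:** 90C33, 65F10

**Key words:** Nonlinear complementarity problems, two-step modulus-based methods, $H_+$-matrix, weighted maximum norm, contraction.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R^n$. We consider the nonlinear complementarity problem of finding $z\in\mathbb R^n$ with

$$z\ge0,\qquad w:=Az+q+f(z)\ge0,\qquad z^Tw=0, \tag{1.1}$$

where inequalities hold entry by entry. Equilibrium, contact and free boundary models lead to problems of this kind [1, 2]. Throughout, $f$ is diagonal and differentiable, that is, $f(z)=(f_1(z_1),\dots,f_n(z_n))^T$ with each $f_i$ differentiable.

For the linear problem, Bai [4] developed the modulus method [3] into a family of matrix splitting iterations, and Zhang [5] introduced their two-step form. Zhang, Zhang and Ren [6] gave a new convergence proof for the multisplitting versions, and Cvetković, Kostić, Šanca and Saed [7] used that technique to derive error bounds. A recent survey is [8].

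Modulus-based splitting was carried over to (1.1) by Xia and Li [9]. Xie, Xu and Zeng [10] analyzed the two-step method for positive definite $A$. Its convergence for $H_+$-matrices, under the hypotheses of Theorem 3.1 below, is the main theorem of Li, Wang and Yin [11, Theorem 3.1]. See [12, 13] for further work on two-step methods in the $H_+$ case.

The proof in [11] is the shortest earlier one known to us. Starting from an assumed fixed point, it linearizes the two error equations with Jacobians at intermediate points. It then constructs two nonnegative matrices that majorize the errors, by means of the comparison theorem for $M$-matrices and Ostrowski's inequality $|C^{-1}|\le\langle C\rangle^{-1}$ for $H$-matrices. Finally, it bounds the spectral radius of their product by testing on a positive vector.

We show that these matrices need not be constructed. The nonlinearity is grouped with the diagonal modulus term, and the hypothesis on $\Omega$ becomes a slope bound for a function of one variable. It then suffices to inspect one row of the equation that defines a half-step. The linearization, the comparison theorem, Ostrowski's inequality and the spectral radius all drop out, and the existence of the solution becomes a conclusion.

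The tools we keep are known. A positive vector shared by both splittings is already used in [11], following [6]. Inspecting the row of a largest component is the classical argument for diagonally dominant matrices, as in Varah [14], and our contraction factor has the form of Hu's bound for $\|B^{-1}C\|_\infty$ [15]. Hu's bound has been applied to modulus-based methods, for example in [16], where it comes after the comparison theorem and Ostrowski's inequality. Contraction in a weighted maximum norm is also standard; see [17] for a recent use with projected splitting methods. Our contribution is to apply the row argument directly to the nonlinear half-step, where it replaces all of the matrix theory above.

Section 2 recalls the method, and Section 3 contains the proofs. Two examples are worked out in Section 4, and Section 5 concludes the paper.

## 2. Two-step modulus-based matrix splitting iteration methods

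Fix a positive diagonal matrix $\Omega$ and a number $\gamma>0$. As in [4, 9], put

$$z(x)=\frac1\gamma(|x|+x),\qquad w(x)=\frac1\gamma\Omega(|x|-x),$$

with absolute values taken entrywise. The map $x\mapsto(z(x),w(x))$ is a bijection from $\mathbb R^n$ onto the pairs $z,w\ge0$ with $z^Tw=0$. Its inverse is $x=\frac\gamma2(z-\Omega^{-1}w)$. Define

$$g(x)=(\Omega-A)|x|-\gamma\big(q+f(z(x))\big).$$

Then $g(x)-(\Omega+A)x=\gamma\big(w(x)-Az(x)-q-f(z(x))\big)$. Hence the solutions of (1.1) are exactly the vectors $z(x)$ for which

$$(\Omega+A)x=g(x). \tag{2.1}$$

For any splitting $A=M-N$, this equation reads $(\Omega+M)x=Nx+g(x)$. The two-step method alternates between two splittings.

**Algorithm 2.1** ([10]; [11, Algorithm 2.2]). Let $A=M_1-N_1=M_2-N_2$.

1. Choose $x^{(0)}\in\mathbb R^n$ and put $z^{(0)}=z(x^{(0)})$.
2. For $k=0,1,\dots$, solve
$$\begin{aligned}(\Omega+M_1)x^{(k+\frac12)}&=N_1x^{(k)}+g\big(x^{(k)}\big),\\ (\Omega+M_2)x^{(k+1)}&=N_2x^{(k+\frac12)}+g\big(x^{(k+\frac12)}\big),\end{aligned}$$
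and put $z^{(k+1)}=z(x^{(k+1)})$.

Write $A=D-L-U=D-B$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. The accelerated overrelaxation variant (**TMAOR**), with parameters $\omega,\beta>0$, uses

$$M_1=\frac1\omega(D-\beta L),\qquad M_2=\frac1\omega(D-\beta U),\qquad N_s=M_s-A\quad(s=1,2). \tag{2.2}$$

Taking $\beta=\omega$ gives successive overrelaxation (**TMSOR**), and $\beta=\omega=1$ gives the Gauss–Seidel variant (**TMGS**).

## 3. Convergence theorems with an $H_+$-matrix

The comparison matrix $\langle A\rangle$ of $A=(a_{ij})$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle$ has a nonnegative inverse. A splitting $A=M-N$ is *$H$-compatible* if $\langle A\rangle=\langle M\rangle-|N|$. We write $e=(1,\dots,1)^T$. For a vector $u>0$, let

$$\|v\|_u=\max_i\frac{|v_i|}{u_i},\qquad\text{so that}\qquad |v|\le\|v\|_u\,u.$$

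In this section $A$ has positive diagonal, and $f$ and $\Omega$ satisfy the hypotheses of [11], which we need only for nonnegative arguments:

$$0\le f_i'(t)\le\bar j_i\quad(t\ge0,\ 1\le i\le n),\qquad \Omega\ge D+\bar J, \tag{3.1}$$

where $\bar J=\operatorname{diag}(\bar j_1,\dots,\bar j_n)$ is constant.

**The slope bound.** Put $c_i=\Omega_{ii}-a_{ii}\ge\bar j_i$. The $i$th component of $g$ is

$$g_i(x)=\varphi_i(x_i)-\sum_{j\ne i}a_{ij}|x_j|-\gamma q_i,\qquad \varphi_i(t)=c_i|t|-\gamma f_i\Big(\frac{|t|+t}{\gamma}\Big).$$

The continuous function $\varphi_i$ has slope $-c_i$ for $t<0$ and slope $c_i-2f_i'(2t/\gamma)\in[-c_i,c_i]$ for $t>0$. It is therefore Lipschitz with constant $c_i$. Since $\Omega-\langle A\rangle$ is the nonnegative matrix with diagonal entries $c_i$ and off-diagonal entries $|a_{ij}|$, we obtain

$$|g(x)-g(y)|\le(\Omega-\langle A\rangle)\,|x-y|. \tag{3.2}$$

**The row estimate.** For a splitting $A=M-N$ and a vector $u>0$, put

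$$p=(\Omega+\langle M\rangle)u,\qquad r=(|N|+\Omega-\langle A\rangle)u\ge0,$$

and suppose that

$$M\text{ has positive diagonal}\qquad\text{and}\qquad r<p. \tag{3.3}$$

Given $v\in\mathbb R^n$, choose a row $i$ with $|v_i|=\|v\|_u\,u_i$. In that row,

$$\big|((\Omega+M)v)_i\big|\ \ge\ (\Omega_{ii}+m_{ii})|v_i|-\sum_{j\ne i}|m_{ij}||v_j|\ \ge\ p_i\|v\|_u. \tag{3.4}$$

As $p_i>0$, the matrix $\Omega+M$ is nonsingular, so the half-step $T(x)=(\Omega+M)^{-1}(Nx+g(x))$ is defined. Now take $v=T(x)-T(y)$. By (3.4) and (3.2),

$$p_i\,\|T(x)-T(y)\|_u\ \le\ \big|\big(N(x-y)+g(x)-g(y)\big)_i\big|\ \le\ r_i\,\|x-y\|_u.$$

Thus (3.3) makes $T$ a contraction in $\|\cdot\|_u$, with factor

$$\theta=\max_i\frac{r_i}{p_i}<1. \tag{3.5}$$

We write $T_s$ and $\theta_s$ for the half-step and the factor belonging to $A=M_s-N_s$. It remains to find one vector $u$ that serves both splittings.

**Theorem 3.1.** *Suppose that $A$ is an $H_+$-matrix, that the splittings $A=M_1-N_1=M_2-N_2$ are $H$-compatible, and that (3.1) holds. Then (1.1) has exactly one solution $z^*$, Algorithm 2.1 is well defined, and $z^{(k)}\to z^*$ for every $x^{(0)}\in\mathbb R^n$.*

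*Proof.* Let $u=\langle A\rangle^{-1}e$. It is positive because $\langle A\rangle^{-1}$ is nonnegative and has no zero row. For either splitting, $H$-compatibility gives $|m_{ii}|>|n_{ii}|$, so $m_{ii}$ has the sign of $m_{ii}-n_{ii}=a_{ii}>0$. It also gives $p-r=2\langle A\rangle u=2e>0$. Hence (3.3) holds, and $T_1$ and $T_2$ are contractions in the same norm.

The fixed points of either map are the solutions of (2.1). By Banach's fixed point theorem there is exactly one, $x^*$, so $z^*=z(x^*)$ is the only solution of (1.1). Since $x^{(k+1)}=T_2(T_1(x^{(k)}))$,

$$\|z^{(k)}-z^*\|_u\le\frac2\gamma\|x^{(k)}-x^*\|_u\le\frac2\gamma(\theta_1\theta_2)^k\|x^{(0)}-x^*\|_u\longrightarrow0. \tag{3.6}$$

This proves the theorem. $\square$

**Remark 3.1.** Banach's theorem is needed only for the existence of $x^*$, which [11] takes as given. Differentiability is not essential either. If $f_i$ is nondecreasing and $\bar j_i$-Lipschitz on $[0,\infty)$, then the difference quotients of $\varphi_i$ on each closed half-line still lie in $[-c_i,c_i]$, and the proof is unchanged.

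For $\omega>1$ the splittings (2.2) are not $H$-compatible, but the row estimate still applies. This gives a direct proof of [11, Theorem 3.2], for which [11] refers to an analogous argument in [6]. Here $\rho$ denotes the spectral radius.

**Theorem 3.2.** *Suppose that $A=D-B$ is an $H_+$-matrix, that (3.1) holds, and that*

$$0<\beta\le\omega,\qquad \omega\,\rho(D^{-1}|B|)<1.$$

*Then TMAOR is well defined, and its iterates $z^{(k)}$ converge to the unique solution of (1.1) from every initial vector.*

*Proof.* Both matrices $M_s$ have the positive diagonal $D/\omega$. Since $0<\beta\le\omega$,

$$\langle M_s\rangle-|N_s|=\frac{1-|1-\omega|}{\omega}D-|B|,\qquad s=1,2.$$

If $\omega\le1$, this equals $\langle A\rangle$, and Theorem 3.1 applies. If $\omega>1$, let $u$ be the sum of the convergent Neumann series $\sum_{k\ge0}(\omega D^{-1}|B|)^ke$. Then $u\ge e$, and for both splittings

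$$p-r=\frac2\omega\,(D-\omega|B|)u=\frac2\omega\,De>0.$$

So (3.3) holds with a common $u$, and the second paragraph of the proof of Theorem 3.1 applies word for word. $\square$

## 4. Numerical examples

The bound (3.6) holds for any $u>0$ with which both splittings satisfy (3.3). The first example evaluates it on a test problem from [11]. The second shows why the two splittings are required to share $u$. All values are computed exactly.

**Example 4.1** ([11, Example 4.2]). Let $n=m^2$. Let $A$ have diagonal blocks $\operatorname{tridiag}(-1,8,-1)\in\mathbb R^{m\times m}$, blocks $-I$ on the first two block superdiagonals, and zero blocks elsewhere. Let $f_i(t)=-\operatorname{arccot}(t+1)$. Then $0<f_i'(t)\le\frac12$ for $t\ge0$, so (3.1) holds with $\Omega=\frac{17}2I$.

Apply TMGS and take $u=e$. Row $i$ of $A$ has $\lambda_i\le1$ entries $-1$ to the left of the diagonal and $\mu_i\le3$ to the right. For the first splitting,

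$$p_i=\tfrac{33}2-\lambda_i,\qquad r_i=\tfrac12+\lambda_i+2\mu_i.$$

For the second, $\lambda_i$ and $\mu_i$ change places. By (3.5),

$$\theta_1\theta_2\le\frac{15}{31}\cdot\frac{11}{27}=\frac{55}{279}<\frac15.$$

Each iteration therefore reduces $\|x^{(k)}-x^*\|_\infty$ by a factor of at least five, for every $m$ and $q$. This is consistent with the nearly constant iteration counts in [11, Table 4].

**Example 4.2.** Let $n=2$, $A=\Omega=I$, $q=0$ and $f=0$, so that $g=0$. Take

$$N_1=\begin{pmatrix}0&4\\0&0\end{pmatrix},\qquad N_2=N_1^T,\qquad M_s=I+N_s.$$

The first splitting satisfies (3.3) with $u=(5,1)^T$, and the second with $u=(1,5)^T$. However, $T_s(x)=\frac12N_sx$, so $x^{(0)}=(0,1)^T$ gives $x^{(k)}=(0,4^k)^T$, and $z^{(k)}$ diverges. In Theorem 3.1, $H$-compatibility rules this out by allowing $u$ to be chosen from $A$ alone.

## 5. Conclusions

For an $H_+$-matrix with two $H$-compatible splittings, condition (3.1) makes both half-steps of the two-step modulus-based method contractions in one weighted maximum norm. This follows from a slope bound and the triangle inequality in one row. It proves the theorem of Li, Wang and Yin in full, together with unique solvability and an explicit rate.
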